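# Stationarity and Regularity of Infinite Collections of Sets in Asplund Spaces. A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Kruger and López characterized approximate Φ-stationarity of an arbitrary collection of subsets of an Asplund space, closed in a common neighborhood of the reference point, in terms of Fréchet normals. We prove this theorem directly from the differentiability of convex functions and the Ekeland variational principle. The proof covers every gauge function and keeps the same constant and the same finite subcollection in the primal and dual conditions. It uses no fuzzy sum rule, smooth renorming, smooth variational principle or separable reduction. The intersection and maximum rules of the same authors follow.

## 1 Introduction

Optimality conditions for problems with infinitely many constraints rest on separation theorems for infinite collections of sets. The main theorem of Kruger and López [1, Theorem 3.1], whose proof is in the companion paper [2], is a result of this kind. For locally closed sets in an Asplund space, it says that small translations can locally pull a finite subcollection apart exactly when Fréchet normals to the same sets nearly cancel. It contains the extremal principle [3, 4] and its extended version [5].

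The core of the proof has been isolated and refined by Zheng and Ng [6], Bui and Kruger [7], and Cuong and Kruger [8]; see also the recent article [9]. Like [2], these works combine the Ekeland variational principle [10] with Fabian's fuzzy sum rule [11]. The sum rule carries the difficulty, being itself equivalent to the extremal principle. Its standard proof has four stages:

1. Separable subspaces are shown to have separable duals.
2. These subspaces are given Fréchet smooth norms.
3. The rule is proved in them using the Borwein–Preiss principle [12].
4. A separable reduction transfers the result to the whole space.

See [13–15] for this approach and its simplifications.

We replace all four stages by one lemma and one iteration. The lemma differentiates a single sublinear function. The iteration uses the lemma to flatten a cone supporting a closed set until, in the limit, it gives a Fréchet normal. The resulting Proposition 3.1 is a known special case of the sum rule. Our contribution is its proof, which we have not seen elsewhere.

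The underlying idea is not new. The fact that an almost maximal difference quotient forces almost linear behavior comes from the differentiability theory of Lipschitz functions: see Fitzpatrick [16], Preiss [17], Bates et al. [18], and Lindenstrauss and Preiss [19]. The papers [17, 19] also iterate this idea. Closest to our lemma is the ε-differentiability lemma of Fabian and Preiss [20]; see also [21]. Passing from a distance-type function to nearby points of the set is a standard device, cf. [15].

The article is organized as follows. Section 2 lists the facts taken for granted. Section 3 constructs Fréchet normals. Section 4 completes the proof of the theorem. We read its closedness assumption with one neighborhood for all the sets and, as stated in [1], take regularity to be the negation of stationarity. Remarks 4.1 and 4.2 show that the theorem needs both readings. Section 5, which is not part of this proof, derives the intersection and maximum rules [1, Theorems 4.1 and 5.1].

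## 2 Preliminaries

All spaces are nonzero real Banach spaces. We write $\mathbb B$ for the closed unit ball and $B_r(x):=x+r\mathbb B$. Products carry the maximum norm, so their duals carry the sum norm. For a finite set $J$, the diagonal map $\Delta:X\to X^J$ is given by $\Delta x:=(x,\dots,x)$.

A set is *locally closed* near a point if its intersection with some closed ball centered there is closed. The *Fréchet normal cone* $N^F_\Omega(x)$ at $x\in\Omega$ consists of those $x^*\in X^*$ for which

$$\langle x^*,u-x\rangle\le o(\|u-x\|)\quad\text{as } u\to x,\ u\in\Omega .$$

It depends only on the part of $\Omega$ near $x$. Varying one coordinate at a time shows that the components of a normal to a product are normals to the factors.

A space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. Besides the existence of subgradients of continuous convex functions, we use two classical facts.

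**Ekeland variational principle** [10]. *Let $F$ be a real lower semicontinuous function, bounded below on a complete metric space $(M,d)$, and let $u_0\in M$. Then there is a point $\hat u$ which minimizes $F+d(\cdot,\hat u)$ and satisfies $F(\hat u)+d(\hat u,u_0)\le F(u_0)$.*

**Products** [22]. *A finite product of Asplund spaces is Asplund.*

The second fact needs none of the tools we avoid. For a continuous convex function $p(x,y)$, Fréchet differentiability in either variable holds on a dense $G_\delta$ set. The two sets have dense intersection by Baire's theorem. At a common point, the inequality $2p(x+h,y+k)\le p(x+2h,y)+p(x,y+2k)$ and convexity give joint differentiability.

## 3 Normals to a Closed Set

In this section, $Z$ is an Asplund space. This assumption enters only through the following lemma.

**Lemma 3.1** *Let $U\subset Z$ be an open ball and $q:Z\to\mathbb R$ a continuous sublinear function. Suppose $\psi:U\to\mathbb R$ satisfies $\psi(b)-\psi(a)\le q(b-a)$ for all $a,b\in U$. Then, for any $\eta>0$, there exist $\ell\in Z^*$ with $\ell\le q$ and a ball $B_s(a)\subset U$, $s>0$, such that*

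$$\psi(a+h)\ge\psi(a)+\ell(h)-\eta s\quad\text{whenever }\|h\|\le s. \tag{1}$$

*Proof* Put

$$p(v):=\sup\Big\{\frac{\psi(a+tv)-\psi(a)}{t}\ \Big|\ t>0,\ a\in U,\ a+tv\in U\Big\}.$$

Then $p$ is finite and positively homogeneous, $p\le q$, and $\psi(b)-\psi(a)\le p(b-a)$ for $a,b\in U$.

For any fixed $\tau>0$, the supremum is unchanged if we also require $B_{t\tau}(a)\subset U$. Indeed, cut $[a,a+tv]$ into $n$ equal parts. One part has a quotient at least as large as that of the whole segment. It meets the requirement for large $n$, because the segment is compact and $U$ is open.

Taking $\tau>\|u\|$ and going from $a$ to $a+t(u+v)$ through $a+tu\in U$, we obtain $p(u+v)\le p(u)+p(v)$. Thus $p$ is sublinear, and it is continuous since $p\le q$. Hence it has a Fréchet derivative $\ell$ at some point $e$, and

$$\ell(v)\le p(e+v)-p(e)\le p(v)\le q(v)\quad\text{for all } v.$$

Choose $\tau>0$ such that $p(e-v)\le p(e)-\ell(v)+\eta\tau/2$ for $\|v\|\le\tau$. Then choose $a$ and $t$ such that, with $s:=t\tau$,

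$$B_s(a)\subset U,\qquad a+te\in U,\qquad \psi(a+te)\ge\psi(a)+tp(e)-\eta s/2 .$$

For $\|h\|\le s$, we get

$$\psi(a+h)\ge\psi(a+te)-tp(e-h/t)\ge\psi(a)+\ell(h)-\eta s.\qquad\square$$

**Proposition 3.1** *Let $A\subset Z$ be locally closed near $y_0\in A$. Suppose a convex Lipschitz function $g:Z\to\mathbb R$ has a local minimum on $A$ at $y_0$. Then, for any $\sigma>0$, there exist $y\in A\cap B_\sigma(y_0)$ and $z^*\in N^F_A(y)$ such that*

$$-\langle z^*,v\rangle\le g(y_0+v)-g(y_0)+\sigma(1+\|v\|)\quad\text{for all } v\in Z. \tag{2}$$

*Proof* We may assume $\sigma\le1$. Put $\varepsilon_k:=2^{-k-4}\sigma$. We construct points $y_k\in A$, radii $r_k>0$ and continuous sublinear functions $q_k$, *linear for $k\ge1$*, such that

$$q_k(z-y_k)\ge-\varepsilon_k^2r_k\quad\text{for all } z\in A_k:=A\cap B_{r_k}(y_k). \tag{3}$$

*Start.* Let $L$ be a Lipschitz constant of $g$. Let $q_0$ be the pointwise supremum of all $\ell\in Z^*$ satisfying $\ell\le g(y_0+\cdot)-g(y_0)+\sigma$. These functionals have norm at most $L$. They include the subgradients of $g$ at every $z$ with $2L\|z-y_0\|\le\sigma$, so $q_0(z-y_0)\ge g(z)-g(y_0)$ for such $z$. Hence, for a small $r_0\le\sigma$, the set $A_0$ is closed and (3) holds with $k=0$.

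*Step.* Given (3), set

$$q:=q_k+\varepsilon_k\|\cdot\|,\qquad \psi(a):=\inf_{z\in A_k}q(a+z-y_k),\qquad \eta:=\varepsilon_{k+1}^2/2 .$$

The function $\psi$ is finite, $\psi\le q$, and $\psi(b)-\psi(a)\le q(b-a)$. Let $U$ be an open ball about $0$, of radius at most $r_k/2$, on which $q\le\varepsilon_k^2r_k$. Lemma 3.1 gives $\ell$, $a$ and $s$. Put $q_{k+1}:=\ell$ and $r_{k+1}:=s\le r_k/2$, and choose $y_{k+1}\in A_k$ with

$$q(a+y_{k+1}-y_k)\le\psi(a)+\eta s. \tag{4}$$

We draw three conclusions from (4).

First, $q(y_{k+1}-y_k)\le q(-a)+q(a)+\eta s\le3\varepsilon_k^2r_k$. Together with (3) and the definition of $q$, this gives

$$\|y_{k+1}-y_k\|\le4\varepsilon_kr_k. \tag{5}$$

In particular, $A_{k+1}\subset A_k$.

Second, let $z\in A_{k+1}$ and $h:=y_{k+1}-z$. Testing the infimum with $z$ gives $\psi(a+h)\le q(a+y_{k+1}-y_k)\le\psi(a)+\eta s$. By (1), $\ell(h)\le2\eta s$. This is (3) for $k+1$.

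Third, for $z\in A_k$, sublinearity gives $q(z-y_{k+1})\ge q(a+z-y_k)-q(a+y_{k+1}-y_k)\ge-\eta s$. Hence

$$q_k(z-y_{k+1})+\varepsilon_k\|z-y_{k+1}\|\ge-\varepsilon_kr_{k+1}\quad\text{for all } z\in A_k. \tag{6}$$

*Limit.* By (5), the points $y_k$ converge to some $y\in A_0$, and

$$\|y-y_k\|\le8\varepsilon_kr_k\le r_k/2. \tag{7}$$

Since $q_{k+1}\le q_k+\varepsilon_k\|\cdot\|$, we have $\|q_{k+1}-q_k\|\le\varepsilon_k$ for $k\ge1$. So the $q_k$ converge in $Z^*$ to a functional, which we denote by $-z^*$. It satisfies $-z^*\le q_0+\sigma\|\cdot\|$, and this gives (2).

It remains to check that $z^*$ is a normal. For $z\in A_1$ with $d:=\|z-y\|>0$, let $k$ be the last index such that $z\in A_k$. By (7), $k\to\infty$ as $z\to y$. Since $\|z-y_{k+1}\|>r_{k+1}$, (7) also gives

$$r_{k+1}<2d,\qquad\|y-y_{k+1}\|\le8\varepsilon_kd,\qquad\|z-y_{k+1}\|\le2d .$$

Now (6) yields $q_k(z-y)\ge-(4+8\|q_k\|)\varepsilon_kd$. As $q_k\to-z^*$ in norm, we obtain $\langle z^*,z-y\rangle\le o(d)$. $\square$

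## 4 Infinite Collections of Sets

Let $\boldsymbol\Omega=\{\Omega_i\}_{i\in I}$, $|I|>1$, be a collection of subsets of $X$ with a common point $\bar x$. Fix an arbitrary *gauge function* $\Phi:\mathbb R_+\to\mathbb R_+\cup\{+\infty\}$ and put

$$\mathcal J_\alpha:=\{J\subset I\mid 1<|J|<\Phi(\alpha)\}.$$

For $\varepsilon,\alpha>0$ and a nonempty finite $J\subset I$, consider a primal and a dual condition.

$P(\varepsilon,\alpha,J)$: there exist $\rho\in\,]0,\varepsilon[$, $\omega_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $a_i\in X$ $(i\in J)$ such that

$$\max_{i\in J}\|a_i\|<\alpha\rho\quad\text{and}\quad\bigcap_{i\in J}(\Omega_i-\omega_i-a_i)\cap\rho\mathbb B=\emptyset. \tag{8}$$

$D(\varepsilon,\alpha,J)$: there exist $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in N^F_{\Omega_i}(x_i)$ $(i\in J)$ such that

$$\Big\|\sum_{i\in J}x_i^*\Big\|<\alpha\sum_{i\in J}\|x_i^*\|. \tag{9}$$

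Both conditions persist when $\varepsilon$ increases.

**Definition 4.1** ([1]) The collection $\boldsymbol\Omega$ is

- *approximately Φ-stationary* at $\bar x$ if, for any $\varepsilon>0$, $P(\varepsilon,\alpha,J)$ holds for some $\alpha\in\,]0,\varepsilon[$ and $J\in\mathcal J_\alpha$, and *uniformly Φ-regular* at $\bar x$ otherwise;
- *Fréchet normally approximately Φ-stationary* at $\bar x$ if, for any $\varepsilon>0$, $D(\varepsilon,\alpha,J)$ holds for some $\alpha\in\,]0,\varepsilon[$ and $J\in\mathcal J_\alpha$, and *Fréchet normally uniformly Φ-regular* at $\bar x$ otherwise.

**Theorem 4.1** (Kruger and López [1, Theorem 3.1]) *Suppose $X$ is Asplund and, for some $r>0$, all the sets $\Omega_i\cap B_r(\bar x)$ are closed. Then the two stationarity properties in Definition 4.1 are equivalent, and so are the two regularity properties.*

*The passage between the primal and dual conditions preserves $\alpha$ and $J$: whenever $2(1+\alpha)\varepsilon\le r$,*

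$$D(\varepsilon,\alpha,J)\ \Longrightarrow\ P(\varepsilon,\alpha,J)\ \Longrightarrow\ D\big(2(1+\alpha)\varepsilon,\alpha,J\big). \tag{10}$$

*In the stationary case, for any $\varepsilon>0$, a single pair $\alpha\in\,]0,\varepsilon[$, $J\in\mathcal J_\alpha$ satisfies both $P(\varepsilon,\alpha,J)$ and $D(\varepsilon,\alpha,J)$.*

We state the second implication as a separate lemma for later use. The application of the Ekeland principle in its proof follows the usual pattern [2, 6–8].

**Lemma 4.1** *Let $X$ be Asplund, $J$ nonempty and finite, and $\alpha,\rho>0$. Suppose $\omega_i\in\Omega_i$ and $a_i\in X$ $(i\in J)$ satisfy (8), and the sets $\Omega_i\cap B_R(\omega_i)$ are closed, where $R:=(1+2\alpha)\rho$. Then (9) holds for some $x_i\in\Omega_i\cap B_R(\omega_i)$ and $x_i^*\in N^F_{\Omega_i}(x_i)$.*

*Proof* Translating each set, assume $\omega_i=0$. Put

$$a:=(a_i)_{i\in J},\qquad \beta:=\|a\|/\rho,\qquad A:=\Big(\prod_{i\in J}(\Omega_i\cap R\mathbb B)\Big)\times X .$$

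By (8), $0<\beta<\alpha$. Choose $\delta>0$ with $\beta+\delta<\alpha(1-\delta)$.

Apply the Ekeland principle to $(z,x)\mapsto\|a+\Delta x-z\|$ on $A$, with the metric $\delta\|z-z'\|+\beta\|x-x'\|$ and the initial point $(0,0)$. We obtain a point $(\hat z,\hat x)$ which minimizes

$$g(z,x):=\|a+\Delta x-z\|+\delta\|z-\hat z\|+\beta\|x-\hat x\|$$

on $A$, and for which $w:=a+\Delta\hat x-\hat z$ satisfies $\|w\|+\beta\|\hat x\|\le\beta\rho$. Thus $\|\hat x\|\le\rho$, so $w\ne0$ by (8). Also, $\|\hat z\|\le(1+2\beta)\rho<R$.

Apply Proposition 3.1 with $\sigma<R-\|\hat z\|$. The resulting normal has the form $((x_i^*)_{i\in J},0)$, where $x_i^*\in N^F_{\Omega_i}(x_i)$ and $\|x_i\|<R$. In (2), take first $v=(w,0)$, and then $v=(\Delta u,u)$ with $u\in\mathbb B$. This gives

$$\sum_{i\in J}\|x_i^*\|\ge1-\delta-\sigma-\frac{\sigma}{\|w\|},\qquad\Big\|\sum_{i\in J}x_i^*\Big\|\le\beta+\delta+2\sigma .$$

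Since $w$ does not depend on $\sigma$, (9) follows for small $\sigma$. $\square$

*Proof of Theorem 4.1* The second implication in (10) follows from Lemma 4.1, since $B_R(\omega_i)\subset B_{2(1+\alpha)\varepsilon}(\bar x)$.

For the first, use (9) to choose $b_i\in X$ with $\|b_i\|<\alpha$ and

$$\gamma:=\sum_{i\in J}\langle x_i^*,b_i\rangle-\Big\|\sum_{i\in J}x_i^*\Big\|>0 .$$

Put $\omega_i:=x_i$ and $a_i:=\rho b_i$. If $u$ belongs to the intersection in (8), then $x_i+\rho b_i+u\in\Omega_i$ and $\|\rho b_i+u\|\le(1+\alpha)\rho$. By the definition of Fréchet normals,

$$\gamma\rho\le\sum_{i\in J}\langle x_i^*,\rho b_i+u\rangle\le o(\rho)$$

uniformly in $u$. So the intersection is empty for small $\rho$, and (10) is proved.

Finally, given $\varepsilon>0$, apply either stationarity property with $\varepsilon':=\min\{\varepsilon,r,1\}/3$. It provides $\alpha<\varepsilon'$ and $J\in\mathcal J_\alpha$. Since $2(1+\alpha)\varepsilon'\le\min\{\varepsilon,r\}$, (10) gives both $P(\varepsilon,\alpha,J)$ and $D(\varepsilon,\alpha,J)$. The statement about regularity follows by negation. $\square$

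The next two remarks concern only the formulation of the theorem.

**Remark 4.1** The radius $r$ must be independent of $i$. Take $\Omega_i:=\mathbb Q\cup[-1/i,1/i]\subset\mathbb R$ $(i=1,2,\dots)$ and $\Phi\equiv+\infty$. Each set is locally closed near $0$ and has only zero Fréchet normals. Yet the collection is approximately Φ-stationary at $0$: take two large indices, a small rational $\omega_i=\omega_j>0$, and translations differing by a small irrational number.

**Remark 4.2** In [1], uniform Φ-regularity is declared to be the negation of approximate Φ-stationarity, but it is written out with $\max\|a_i\|\le\alpha\rho$ in place of the strict inequality. If $\Phi$ is lower semicontinuous from the right, for instance continuous or identically $+\infty$, this changes nothing, because $\alpha$ can be increased slightly. For general $\Phi$, the nonstrict variant is not equivalent to the dual property, as the following example shows.

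Let $X:=\ell_2\oplus_1c_0$ (with the sum norm), $u^*:=(2^{-k})_{k\ge1}\in\ell_1$ and $\alpha_n:=1/(2\,n!)$. Let $\Phi:=n+1$ on $]\alpha_{n+1},\alpha_n]$. Let $I$ be a disjoint union of blocks $J_n$ with $|J_n|=n\ge2$. Choose unit vectors $v_i\in\ell_2$ so that each block forms a regular simplex centered at $0$ and different blocks are orthogonal. For $i\in J_n$, put $\varphi_i:=(v_i,\alpha_nu^*)$, a functional of norm one, and $\Omega_i:=\{\varphi_i\le0\}$.

A convex combination of at most $n$ of the $\varphi_i$ has norm at least $\alpha_n$. Indeed, some index $j$, say in $J_m$, has weight at least $1/n$. If some $l\in J_m$ has weight zero, pairing with $(v_j-v_l,0)$ gives the bound $1/(2n)\ge\alpha_n$. Otherwise, either the support is $J_n$ or $m<n$. The second component then has norm $\alpha_n$ or at least $\alpha_m/n\ge\alpha_n$, respectively. So the collection is Fréchet normally uniformly Φ-regular at $0$.

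However, take $J=J_n$, $\omega_i=0$ and $a_i=\alpha_n\rho(v_i,0)$. Averaging over $J_n$ shows that any $(\xi,y)\in\bigcap_{i\in J_n}(\Omega_i-a_i)$ satisfies $\langle u^*,y\rangle\le-\rho$. Since $u^*$ does not attain its norm, $\|y\|>\rho$. Thus the nonstrict variant fails.

## 5 Intersection and Maximum Rules

In this section, $X$ is Asplund and, as in [1, Sections 4 and 5], one-element index sets are allowed.

An element $x^*$ is *Fréchet Φ-normal* to $\bigcap_{i\in I}\Omega_i$ at $\bar x$ if, for any $\varepsilon>0$, there exist $\alpha\in\,]0,\varepsilon[$ and $J\subset I$ with $0<|J|<\Phi(\alpha)$ such that $\langle x^*,x-\bar x\rangle<\alpha\|x-\bar x\|$ for all $x\ne\bar x$ in $\bigcap_{i\in J}\Omega_i$ near $\bar x$. Applied to these $\alpha$ and $J$, the next statement gives [1, Theorem 4.1].

**Theorem 5.1** *Let $J$ be nonempty and finite, and let $\Omega_i$ $(i\in J)$ be locally closed near a common point $\bar x$. Suppose $\alpha>0$ and $\langle x^*,x-\bar x\rangle\le\alpha\|x-\bar x\|$ for all $x\in\bigcap_{i\in J}\Omega_i$ near $\bar x$. Then, for any $\varepsilon>0$, there exist $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$, $x_i^*\in N^F_{\Omega_i}(x_i)$ and $\lambda\ge0$ such that*

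$$\sum_{i\in J}\|x_i^*\|+\lambda(\|x^*\|+2)=1\quad\text{and}\quad\Big\|\lambda x^*-\sum_{i\in J}x_i^*\Big\|<\alpha .$$

*Proof* Assume $\bar x=0$. Put $c:=\|x^*\|+\alpha$, $A:=(\prod_{i\in J}\Omega_i)\times X$ and

$$g(z,x):=\frac{2c}{\alpha}\|z-\Delta x\|+\alpha\|x\|-\langle x^*,x\rangle .$$

Suppose $g$ has a local minimum on $A$ at the origin. Apply Proposition 3.1 with $\sigma<\min\{\varepsilon,\alpha/2\}$ and take $v=(\Delta u,u)$, $u\in\mathbb B$, in (2). We obtain normals with $\|x^*-\sum x_i^*\|\le\alpha+2\sigma<2\alpha$. It remains to multiply by $\lambda:=(\sum\|x_i^*\|+\|x^*\|+2)^{-1}\le1/2$.

Otherwise, there are points $(z,x)\in A$ arbitrarily close to the origin with $g(z,x)<0$. Put

$$\rho:=\frac{\langle x^*,x\rangle-\alpha\|x\|}{2c}.$$

Then $0<\rho\le\|x\|/2$ and $\|z-\Delta x\|<\alpha\rho$. The $c$-Lipschitz function $x^*-\alpha\|\cdot\|$ is positive on $B_\rho(x)$, so this ball misses $\bigcap_{i\in J}\Omega_i$ when $x$ is small. Hence (8) holds with $\omega_i:=z_i$ and $a_i:=x-z_i$. For $(z,x)$ small enough, Lemma 4.1 gives normals satisfying (9) at points of $B_\varepsilon(0)$. Normalize them and take $\lambda:=0$. $\square$

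Now let $f:=\sup_{i\in I}f_i$, where $I\neq\emptyset$, $f_i:X\to\mathbb R\cup\{+\infty\}$ and $f(\bar x)<\infty$. The set of *ε-active indices*

$$I_\varepsilon(\bar x):=\Big\{i\in I\ \Big|\ \sup_{B_\varepsilon(\bar x)}f_i\ge f(\bar x)-\varepsilon\Big\}$$

is nonempty. The Fréchet subdifferential $\partial^Ff_i(x)$ and the singular subdifferential $\partial^\infty f_i(x)$ consist of those $x^*$ for which $(x^*,-1)$, respectively $(x^*,0)$, is a Fréchet normal to $\operatorname{epi}f_i$ at $(x,f_i(x))$.

Following [1], $x^*$ is a *Fréchet Φ-subgradient* of $f$ at $\bar x$ if, for any $\varepsilon>0$, there exist $\alpha\in\,]0,\varepsilon[$ and $J\subset I$ with $0<|J|<\Phi(\alpha)$ such that

$$\max_{i\in J}f_i(x)>f(\bar x)+\langle x^*,x-\bar x\rangle-\alpha\|x-\bar x\|\quad\text{for all } x\ne\bar x\text{ near }\bar x. \tag{11}$$

It is a *singular Fréchet Φ-subgradient* if $(x^*,0)$ is Fréchet Φ-normal to $\bigcap_{i\in I}\operatorname{epi}f_i$ at $(\bar x,f(\bar x))$.

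**Theorem 5.2** ([1, Theorem 5.1]) *Suppose that, for some $\varepsilon_0>0$, the functions $f_i$, $i\in I_{\varepsilon_0}(\bar x)$, are lower semicontinuous near $\bar x$. Let $x^*$ be a Fréchet Φ-subgradient of $f$ at $\bar x$ and $\kappa:=1$, or a singular one and $\kappa:=0$. Then, for any $\varepsilon>0$, there exist $\alpha\in\,]0,\varepsilon[$; $J\subset I_\varepsilon(\bar x)$ with $0<|J|<\Phi(\alpha)$; $x_i\in B_\varepsilon(\bar x)$, $x_i^*\in X^*$, $\lambda_i\ge0$ $(i\in J)$; and $\lambda\ge0$ such that*

$$f_i(x_i)\le f(\bar x)+\varepsilon,\qquad x_i^*\in\lambda_i\partial^Ff_i(x_i)\ \text{ if }\lambda_i>0,\qquad x_i^*\in\partial^\infty f_i(x_i)\ \text{ if }\lambda_i=0, \tag{12}$$

$$\sum_{i\in J}(\|x_i^*\|+\lambda_i)+\lambda(\|x^*\|+2+\kappa)=1,\qquad\Big\|\lambda x^*-\sum_{i\in J}x_i^*\Big\|+\Big|\kappa\lambda-\sum_{i\in J}\lambda_i\Big|<\alpha. \tag{13}$$

*Proof* Assume $\varepsilon\le\varepsilon_0$ and take $\alpha$ and $J$ from the relevant definition. If $i\notin I_\varepsilon(\bar x)$, then $f_i<f(\bar x)-\varepsilon$ near $\bar x$. Such a function does not attain the maximum in (11) near $\bar x$, and its epigraph is a neighborhood of $(\bar x,f(\bar x))$. In either case, we may therefore delete these indices from $J$. If none remain, which can happen only for $\kappa=0$, any one-element subset of $I_\varepsilon(\bar x)$ serves as $J$.

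Put $m:=\max_{i\in J}f_i(\bar x)$ if $\kappa=1$, and $m:=f(\bar x)$ if $\kappa=0$. Then $m\le f(\bar x)$, and

$$\langle x^*,x-\bar x\rangle-\kappa(\mu-m)\le\alpha\|(x-\bar x,\mu-m)\|$$

for all $(x,\mu)\in\bigcap_{i\in J}\operatorname{epi}f_i$ near $(\bar x,m)$. For $\kappa=0$, this follows from the definition. For $\kappa=1$, it follows from (11) when $x\ne\bar x$, and from $\mu\ge m$ when $x=\bar x$.

Theorem 5.1, applied to $(x^*,-\kappa)$, gives $\lambda\ge0$ and normals $(x_i^*,-\lambda_i)$ to $\operatorname{epi}f_i$ at points $(x_i,\mu_i)\in B_\varepsilon(\bar x,m)$ which satisfy (13). Upward translations map an epigraph into itself. Hence $\lambda_i\ge0$, and $(x_i^*,-\lambda_i)$ is also a normal at $(x_i,f_i(x_i))$. Since $f_i(x_i)\le\mu_i\le f(\bar x)+\varepsilon$, (12) follows. $\square$

The case $x^*=0$, $\kappa=1$ is the stationarity condition for minimax problems in [1, Theorem 6.1(i)].

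## 6 Concluding Remarks

The proof of Theorem 4.1 has three steps. Differentiability of a sublinear function gives an approximate affine minorant on a small ball. Iterating this gives a Fréchet normal. One application of the Ekeland principle and two test directions then give the separation inequality (9).

The construction takes place in the given space and its finite products, with the given norm, and does not distinguish separable from nonseparable spaces. The estimates in (10) do not depend on $|J|$, which is why the gauge function can be arbitrary.
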